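\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\abs}[1]{\vert #1 \vert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\ttrue}{\theta^\natural}
\newcommand{\that}{\hat{\theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{An Isoperimetric View on Constrained and Penalized $M$-Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that constrained and penalized maximum-likelihood estimators with \emph{deterministic} tuning parameters are interchangeable in generalized linear models with Gaussian design, including logistic and Poisson regression. For any convex regularizer, once the sample size $n$ exceeds a multiple of the squared Gaussian width, each constraint level has a penalty level for which the two estimators are within $O(\sqrt{\log n / n})$ of each other with high probability. A converse also holds. The bound does not involve the width, the dimension may be any power of $n$, and the constraint may be matched or mismatched. The rate is optimal at the stated confidence level. It fails for deterministic designs, where the distance can be of order $n^{-1/4}$. These results follow from an isoperimetric inequality for the law of a convex $M$-estimator, which holds even though the responses are discrete.
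\end{abstract}

\section{Introduction} \label{sec_intro}

Consider regression in a canonical generalized linear model (GLM). We observe independent pairs $(a_i, y_i) \in \R^p \times \R$, $1 \le i \le n$. Given $a_i$, the response $y_i$ has density $\exp( y \ip{a_i}{\ttrue} - b( \ip{a_i}{\ttrue} ) )$ with respect to a fixed measure. The normalized negative log-likelihood is
\[
f_n(\theta) := \frac1n \sum_{i=1}^n \big[ b( \ip{a_i}{\theta} ) - y_i \ip{a_i}{\theta} \big].
\]
Prior knowledge about $\ttrue$ is expressed by a convex function $g : \R^p \to \R$, which can be used as a constraint or as a penalty:
\begin{align}
\that_c &\in \arg\min \set{ f_n(\theta) : \theta \in \mathcal{G} }, \qquad \mathcal{G} := \set{ \theta : g(\theta) \le c }, \label{eq_con} \\
\that_\lambda &\in \arg\min \set{ f_n(\theta) + \lambda g(\theta) : \theta \in \R^p }. \label{eq_pen}
\end{align}

The two estimators are often called equivalent, because $\that_c$ solves (\ref{eq_pen}) when $\lambda$ is its Lagrange multiplier. Li, Hsieh, Zerbib and Cevher \cite{Li2015} stressed that this equivalence does not transfer statistical guarantees: the multiplier is random, whereas error bounds are proved for fixed $c$ or fixed $\lambda$. They therefore developed a separate theory for (\ref{eq_con}) in canonical GLMs, based on the Gaussian width. They left open how the two formulations correspond, and whether the error of $\that_c$ concentrates.

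Both questions meet the same two obstacles. When the responses are binary or counts, the estimator is not a Lipschitz function of a Gaussian vector. Also, restricted strong convexity holds along feasible directions at $\ttrue$, and says little about a very short vector such as $\that_c - \that_\lambda$.

In this paper we answer both questions for Gaussian designs and arbitrary convex $g$. Specifically,
\begin{itemize}
\item We show in Section \ref{sec_framework} that the optimality conditions of a convex $M$-estimator are driven by a standard Gaussian vector, up to a polynomial loss in probability.
\item We prove an isoperimetric inequality in Section \ref{sec_iso}. If a set contains an accurate minimizer with probability at least $n^{-K}$, then with probability $1 - n^{-K}$ it contains a near-minimizer within $O(\sqrt{\log n/n})$ of the estimator.
\item We deduce in Section \ref{sec_corr} that $\norm{\that_c - \that_\lambda} = O(\sqrt{\log n / n})$ when $\lambda$ is the median of the multiplier, or $c$ is the median of $g(\that_\lambda)$. In Section \ref{sec_appl} we show that the estimation error concentrates at the same scale.
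\item We show in Section \ref{sec_sharp} that this rate is optimal, and that the correspondence theorem is false for logistic regression with a deterministic orthogonal design.
\end{itemize}

Throughout, $\norm{\cdot}$ is the $\ell_2$-norm or the operator norm, $\mathcal{B}$ is the unit $\ell_2$-ball, and $A$ is the matrix with rows $a_i$. We write $\Gamma$ for the standard Gaussian measure, and $\omega(\mathcal{T}) := \int \sup_{v \in \mathcal{T}} \ip{z}{v} \, \Gamma(dz)$ for the Gaussian width.

\section{Related Works} \label{sec_related}

The equivalence of (\ref{eq_con}) and (\ref{eq_pen}) for a given sample is classical; see, e.g., \cite{Kloft2010}. Comparisons for deterministic parameters mostly concern the linear model. Oymak, Thrampoulidis and Hassibi \cite{Oymak2013} computed the errors of constrained and penalized least squares in the low-noise limit. Kato \cite{Kato2009} showed that an active $\ell_1$-constraint removes one degree of freedom. Berk, Plan and Y{\i}lmaz \cite{Berk2018} showed that the formulations can react very differently to their tuning parameters. These works compare risks or degrees of freedom, rather than the estimators on a common sample.

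Precise error formulas for Gaussian designs are usually derived from Gordon's inequality \cite{Gordon1988} and its convex refinement \cite{Stojnic2013,Thrampoulidis2015}. See \cite{Celentano2023,Han2023,Miolane2021} for non-asymptotic results in the linear model, and \cite{Salehi2019,Sur2019} for the asymptotics of logistic regression. Concentration of the error under general convex regularization was studied in \cite{Chatterjee2014,Geer2017}. For general losses, the Gordon method and these concentration arguments locate a minimizer through optimal \emph{values}. If the error is of order $r$, the values fluctuate by about $r/\sqrt n$, so the minimizer is located to about $\sqrt r \, n^{-1/4}$. Finer results are available with more structure, such as fitted values of least squares with Gaussian noise \cite{Bellec2017,Geer2017}, or smooth strongly convex objectives \cite{Louart2026}. We know of no earlier bound of order $n^{-1/2}$, up to logarithms, for an arbitrary convex regularizer in logistic or Poisson regression with $\omega^2$ proportional to $n$.

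Our decoupled equations (\ref{eq_decoupled}) are the stationarity conditions of the auxiliary problem in \cite{Thrampoulidis2015}. What we add is a comparison between the \emph{laws of the solutions}. We obtain it from the Kac--Rice formula, which was applied to empirical risks at the exponential scale in \cite{Asgari2025,Maillard2020}. Lemma \ref{lem_ou} uses the Gaussian change-of-variables formula in the role played by the second-order Stein formula in \cite{Bellec2021}.

\section{A Comparison Framework} \label{sec_framework}

\subsection{Basic Idea}

Rotate the coordinates so that $\ttrue$ is a multiple of the first basis vector, and write $A = [\eta, Z]$. The responses depend on $\eta$ only, so $Z$ is a Gaussian matrix independent of $(\eta, y)$. The estimation error $h = (\mu, x) \in \R \times \R^{p-1}$ minimizes a function of the form $\sum_i \ell_i( \ip{a_i}{h} ) + G(h)$. Suppose that $G$ is smooth, and put $s = Ah$, $r_i = \ell_i'(s_i)$ and $u = (u_0, u_\perp) = \nabla G(h)$. The optimality condition is $u = -A^T r$. It involves $Z$ only through $Zx$ and $Z^T r$.

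Let $\hat x$ and $\hat r$ be the directions of $x$ and $r$, and let $P_{\hat x}$ and $P_{\hat r}$ project onto their orthogonal complements. We can always write
\[
Z = H \hat x^T - \hat r Y^T + P_{\hat r} B P_{\hat x},
\]
and then
\begin{equation}
u_\perp = \rho Y - \beta x, \qquad s = \mu \eta + \tau H - \gamma r, \label{eq_decoupled}
\end{equation}
where $\rho = \norm{r}$, $\tau = \norm{x}$, $\beta \tau = \ip{H}{r}$ and $\gamma \rho = \ip{Y}{x}$.

The matrix $Z$ determines the difference of $\ip{H}{\hat r}$ and $\ip{Y}{\hat x}$, but leaves their product free. We show that for a suitable random choice of this product, $(Y, H, B)$ behaves like a standard Gaussian triple, although $\hat x$ and $\hat r$ depend on $Z$.

This removes the first obstacle. The first equation in (\ref{eq_decoupled}) contains no responses, and the second contains no regularizer. They interact only through a few empirical averages, which are nearly deterministic whether or not the responses are discrete. Gaussian isoperimetry can then be applied to $Y$. The matrix $B$ removes the second obstacle, because it supplies curvature at the estimator itself.

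\subsection{Comparison Lemma}

A very small perturbation keeps the two directions well defined. Fix $\eta \in \R^n$, non-negative convex $C^2$ functions $\ell_1, \ldots, \ell_n$, and a $C^2$ function $\tilde G$ on $\R^p$ with $\nabla^2 \tilde G \succeq I$. Let $N \ge n + p$ exceed an absolute constant, and let $\eps := N^{-10}$. Let $\xi_0$ and the entries of
\[
\bar Z = \begin{pmatrix} \xi_* & \xi_\perp^T \\ \xi' & Z \end{pmatrix} \in \R^{(n+1) \times p}
\]
be i.i.d.\ standard Gaussian, and let $Z^\circ$ be an independent copy of $\bar Z$. Put $A := [\eta, Z]$ and $\xi := (\xi_0, \xi_\perp)$. Let $h = (\mu, x)$ minimize
\begin{equation}
L(h) := \sum_{i=1}^n \ell_i( \ip{a_i}{h} + \eps \xi'_i ) + \eps \ip{\xi}{h} + \tilde G(h). \label{eq_L}
\end{equation}
Set $s := Ah + \eps \xi'$, $r_i := \ell_i'(s_i)$, $w_i := \ell_i''(s_i)$ and $u := \nabla \tilde G(h)$. From now on, $\hat x$ and $\hat r$ are the directions of $\bar x := (\eps, x)$ and $\bar r := (\eps, r)$. Let $\Omega_0$ be the event that $h$, $r$, $w$, $\eta$, $\xi_0$, $\bar Z$ and $Z^\circ$ all have norm at most $N$.

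\begin{lem} \label{lem_comp}
On an enlarged probability space there are random variables $\zeta = (\rho, \tau, \beta, \gamma, Y_0) \in (0,\infty)^4 \times \R$, $Y \in \R^{p-1}$, $H \in \R^n$ and $B \in \R^{(n+1) \times p}$ such that (a)--(c) hold on $\Omega_0$, and (d) holds.
\begin{enumerate}
\item[(a)] The equations (\ref{eq_decoupled}) hold, and $u_0 = Y_0 - n \mu$. In particular, $(h, s)$ is a function of $(\zeta, Y, H)$.
\item[(b)] We have $\norm{x} \le \tau$ and $\norm{r} \le \rho$, and each of
\begin{gather*}
\tau - \norm{x}, \quad \rho - \norm{r}, \quad \beta( \tau^2 - \norm{x}^2 ), \quad \gamma( \rho^2 - \norm{r}^2 ), \\
\ip{Y}{x} - \gamma \rho, \quad \ip{H}{r} - \beta \tau, \quad u_0 + \ip{\eta}{r}
\end{gather*}
is at most $1/N$ in absolute value.
\item[(c)] For $v = (v_0, v_\perp)$ and $\bar v := (0, v_\perp)$, the vector $Av$ is within $\norm{v}/N$ of
\[
v_0 \eta + \ip{\hat x}{\bar v} H - \ip{Y}{v_\perp} \, r / \rho + [ P_{\hat r} B P_{\hat x} \bar v ],
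\]
where $[\,\cdot\,]$ deletes the first coordinate of a vector.
\item[(d)] Let $\mathcal{E}$ be a Borel set whose section at each value of $\zeta$ has $\Gamma$-measure at most $q$. Then, for an absolute constant $C$,
\[
\Prob\big( \Omega_0 \cap \set{ (\zeta, Y, H, B) \in \mathcal{E} } \big) \le N^C \sqrt q.
\]
\end{enumerate}
\end{lem}

No upper bound on the derivatives of $\tilde G$ enters the lemma. This is why it can be applied to arbitrary penalties and constraints.

\section{An Isoperimetric Inequality for $M$-Estimators} \label{sec_iso}

Fix $K \ge 1$. In Sections \ref{sec_iso}--\ref{sec_appl} we assume that the entries of $A$ are i.i.d.\ standard Gaussian, that $b$ is finite on $\R$, and that
\begin{equation}
b'' > 0, \qquad \abs{b'''} \le K b'', \qquad \norm{\ttrue} \le K, \qquad p \le n^K. \label{eq_assume}
\end{equation}
The condition on $b$ is the self-concordance condition of \cite{Bach2010}. It holds in the Gaussian linear, logistic, binomial and Poisson models. \emph{Constants depend only on $b$ and $K$.}

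\begin{defn}[Accuracy]
Let $d(\theta, \theta') := \max\{ \norm{\theta - \theta'}, \norm{A(\theta - \theta')} / \sqrt n \}$. A point $\theta$ is \emph{$\delta$-accurate} if $d(\theta, \ttrue) \le \delta$.
\end{defn}

\begin{thm} \label{thm_iso}
There are positive constants $\delta_0$, $C_1$ and $C_2 \ge 1$ such that the following holds for $\delta \in (0, \delta_0]$ and $n \ge n_0(b, K, \delta)$. Let $\psi : \R^p \to \R \cup \set{+\infty}$ be proper, closed and convex, and let $\mathcal{S} \subseteq \R^p$ be closed. Suppose that, with probability at least $n^{-K}$, the function $f_n + \psi$ has a $\delta$-accurate minimizer that lies in $\mathcal{S}$. Then, with probability at least $1 - n^{-K}$, the minimum of $f_n + \psi$ is attained, and the set
\[
\mathcal{N} := \set{ \theta : (f_n + \psi)(\theta) \le \min (f_n + \psi) + C_1 \frac{\log n}{n} }
\]
has the following properties.
\begin{enumerate}
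\item $\mathcal{N}$ intersects $\mathcal{S}$.
\item $d(\theta, \theta') \le C_2 \sqrt{\log n / n}$ for all $\theta, \theta' \in \mathcal{N}$.
\item Every point of $\mathcal{N}$ is $C_2 \delta$-accurate.
\end{enumerate}
\end{thm}

The only hypothesis on $\psi$ is that the estimator is occasionally accurate to a small constant. In particular, no restricted strong convexity is assumed.

\begin{rem}
Since $\psi$ is arbitrary, a change of variables extends all our results to $a_i \sim N(0, \Sigma)$ with $\Sigma \succ 0$. The norm on the parameter space becomes $\norm{\Sigma^{1/2} \cdot}$, and the constants do not change.
\end{rem}

\section{Correspondence between Constraints and Penalties} \label{sec_corr}

Following \cite{Li2015}, let $\mathcal{F} := \mathcal{G} - \ttrue$ be the feasible set. The constraint is \emph{matched} if $c = g(\ttrue)$ and \emph{mismatched} if $c > g(\ttrue)$. When $c > \inf g$, let $\hat\lambda$ be the smallest Lagrange multiplier of (\ref{eq_con}). Estimators are arbitrary measurable selections, set to $0$ if there is no minimizer.

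\begin{thm} \label{thm_corr}
There are positive constants $\delta_*$ and $n_*$ with the following property. Let $n \ge n_*$, let $g$ be any convex function, and let $(c, \lambda)$ be chosen in either of two ways.
\begin{enumerate}
\item[(i)] The level $c$ is given, with $c \ge g(\ttrue)$, $c > \inf g$ and
\begin{equation}
\omega( \mathcal{F} \cap \mathcal{B} ) \le \delta_* \sqrt n, \label{eq_width}
\end{equation}
and $\lambda$ is a median of $\hat\lambda$.
\item[(ii)] The level $\lambda \ge 0$ is given, $\that_\lambda$ is a $\delta_0$-accurate minimizer with probability at least $3/4$, and $c$ is a median of $g(\that_\lambda)$.
\end{enumerate}
Then, with probability at least $1 - 2 n^{-K}$, both (\ref{eq_con}) and (\ref{eq_pen}) have solutions, and all their solutions satisfy
\[
d( \that_c, \that_\lambda ) \le C_2 \sqrt{ \frac{\log n}{n} }.
\]
\end{thm}

Neither $c$ nor $\lambda$ depends on the design or the responses. The width enters only through the sample size requirement (\ref{eq_width}). Thus each estimator may have an error of constant order, while their difference is as small as the error in estimating a single scalar.

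\section{Applications} \label{sec_appl}

The first application is the transfer of guarantees. By Theorem \ref{thm_corr}, any high-probability bound on the estimation or prediction error of one estimator holds for the other, with an additive term $C_2 \sqrt{\log n/n}$.

For a matched constraint, $\omega(\mathcal{F} \cap \mathcal{B})$ exceeds the width of the feasible cone used in \cite{Li2015} by at most $1$. By the width estimates of \cite{Chandrasekaran2012}, condition (\ref{eq_width}) holds for the $\ell_1$-norm and an $s$-sparse $\ttrue$ when $n \ge C s \log(ep/s)$. It holds for the nuclear norm and an $m \times m$ matrix of rank $k$ when $n \ge C k m$. For a mismatched $\ell_1$-constraint we have $\omega(\mathcal{F}) \le c \sqrt{2 \log 2p}$, so $n \ge C c^2 \log 2p$ suffices. In this last case the error bound in \cite{Li2015} decays like $n^{-1/4}$, while the two estimators approach each other at nearly the rate $n^{-1/2}$.

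The second application is concentration.

\begin{cor} \label{cor_conc}
Let $n \ge n_*$, and let $\that$ be either estimator in Theorem \ref{thm_corr}. For every $1$-Lipschitz $\varphi : \R^p \to \R$, with probability at least $1 - 2n^{-K}$,
\[
\abs{ \varphi(\that) - \operatorname{med} \varphi(\that) } \le 3 C_2 \sqrt{\log n / n}.
\]
In particular, this holds for the estimation error $\varphi(\that) = \norm{\that - \ttrue}$.
\end{cor}

\section{Sharpness of Our Bound} \label{sec_sharp}

The rate in Theorem \ref{thm_corr} cannot be improved at the stated confidence level. Take the Gaussian linear model with unit variance, $p = 1$, $g(\theta) = \abs{\theta}$ and $\ttrue = c = 1$. If the least squares estimate $\tilde\theta$ is positive, then $\that_c = \min\{\tilde\theta, 1\}$ and $\that_\lambda = (\tilde\theta - \lambda n / \norm{A}^2)_+$. Let $t := \sqrt{\log n/n}/10$, and condition on $n/2 \le \norm{A}^2 \le 2n$. If $\lambda \le t$, the estimators differ by at least $t$ when $\tilde\theta \ge 1 + 3t$. If $\lambda > t$, they differ by at least $t/2$ when $1/2 \le \tilde\theta \le 1$. For large $n$, both events have probability greater than $n^{-1/2}$.

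One might expect the theorem to hold for every well-conditioned design. For discrete responses it does not.

\begin{prop} \label{prop_fixed}
Consider logistic regression with $p = n$, $A = \sqrt n \, I$ and $\ttrue = 0$. For every $\delta \in (0,1]$ and all large $n$, there are a convex $g \ge 0$ and a $\lambda > 0$ such that $\that_\lambda$ is $\delta$-accurate with probability at least $0.9$, and yet for every $c \ge 0$,
\[
\Prob\left( \norm{\that_c - \that_\lambda} \ge \frac{\sqrt\delta}{30} \, n^{-1/4} \right) \ge 0.9.
\]
\end{prop}

\section{Discussion}

The map between $c$ and $\lambda$ depends on $\ttrue$. Theorem \ref{thm_corr} therefore identifies the two families of estimators, but it is not a rule for tuning either one.

Three extensions remain open. The factor $\sqrt{\log n}$ and the restriction $p \le n^K$ come from the polynomial loss in Lemma \ref{lem_comp}, and we do not know whether they can be removed at constant confidence. Our proof uses rotation invariance, so it does not cover the Rademacher designs that are also treated in \cite{Li2015}. Finally, Lemma \ref{lem_comp} needs no accuracy hypothesis, but we have used it only for errors below a small constant.

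\appendix

\section{Proof of Lemma \ref{lem_comp}}

In this section, $C$ denotes absolute constants.

\paragraph{Construction.} Let $\rho_0 := \norm{\bar r}$ and $\tau_0 := \norm{\bar x}$, and decompose
\begin{equation}
\bar Z = z \, \hat r \hat x^T + V \hat x^T - \hat r U^T + P_{\hat r} \bar Z P_{\hat x}, \qquad U \perp \hat x, \quad V \perp \hat r. \label{eq_dec}
\end{equation}
Let $B := Z^\circ + P_{\hat r} (\bar Z - Z^\circ) P_{\hat x}$, and let $B_1$ consist of its last $n$ rows. With $D := \nabla^2 \tilde G(h)$ and $W := \mathrm{diag}(w)$, write
\[
\det( D + t B_1^T W B_1 ) = \sum_{k=0}^{\min\{n,p\}} J_k t^k.
\]
The coefficients $J_k$ are non-negative. Draw $k$ with probability proportional to $J_k$. Let $\alpha_1, \alpha_2 > 0$ solve $\alpha_2 - \alpha_1 = z$ and $\alpha_1 \alpha_2 = k + 1$, and put
\[
\bar Y := U + \alpha_1 \hat x, \quad \bar H := V + \alpha_2 \hat r, \quad \beta_0 := \alpha_2 \rho_0 / \tau_0, \quad \gamma_0 := \alpha_1 \tau_0 / \rho_0.
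\]
Then $\beta_0 \gamma_0 = k+1$, and
\begin{equation}
\bar Z = \bar H \hat x^T - \hat r \bar Y^T + P_{\hat r} B P_{\hat x}, \quad \ip{\bar Y}{\bar x} = \gamma_0 \rho_0, \quad \ip{\bar H}{\bar r} = \beta_0 \tau_0. \label{eq_exact}
\end{equation}
The optimality condition for (\ref{eq_L}) and the definition of $s$ read
\begin{equation}
\eps \xi_0 = -u_0 - \ip{\eta}{r}, \qquad [\bar Z^T \bar r] = -u_\perp, \qquad [\bar Z \bar x] = s - \mu\eta. \label{eq_kkt}
\end{equation}
Hence $[\bar Y] = (u_\perp + \beta_0 x)/\rho_0$ and $[\bar H] = (s - \mu\eta + \gamma_0 r)/\tau_0$.

Round $\rho_0, \tau_0, \beta_0, \gamma_0$ up to integer powers $\rho, \tau, \beta, \gamma$ of $1 + \eps$, and define
\begin{equation}
(Y_0, Y, H) := \left( n\mu + u_0, \ \frac{u_\perp + \beta x}{\rho}, \ \frac{s - \mu\eta + \gamma r}{\tau} \right). \label{eq_cov}
\end{equation}
For fixed $(\rho, \tau, \beta, \gamma)$, this is an injective function of $(h,s)$, by monotonicity of $\nabla \tilde G$ and $\ell_i'$. This proves (a).

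On $\Omega_0$ we have $\rho_0, \tau_0 \in [\eps, 2N]$, $\alpha_1, \alpha_2 \in [1/(2N), 2N]$, and $\norm{\bar Y}, \norm{\bar H} \le 3N$. So $(\rho, \tau, \beta, \gamma)$ takes at most $N^C$ values, and $\beta\tau$, $\gamma\rho$ and $\abs{Y_0}$ are at most $C N^2$. Moreover, $(Y,H)$ is within $C \eps N$ of $([\bar Y], [\bar H])$. Claims (b) and (c) now follow from (\ref{eq_exact}), with $C \eps N^3$ in place of $1/N$.

\paragraph{The density.} For fixed $Z$, the map $(h,s) \mapsto (u + A^T r, s - Ah) = \eps(-\xi, \xi')$ is a $C^1$ bijection of $\R^{p+n}$, with Jacobian $\det(D + A^T W A)$. By a change of variables, the joint law of $(h, s, \xi_0, \bar Z)$ is
\[
\det( D + A^T W A ) \; \phi(h,s) \; \Gamma_{h,s}(d\xi_0, d\bar Z) \, dh \, ds.
\]
Here $(h,s)$ is treated as deterministic, $\phi(h,s)$ is the Gaussian density of the left-hand sides of (\ref{eq_kkt}) evaluated at the right-hand sides, and $\Gamma_{h,s}$ is the Gaussian law conditioned on (\ref{eq_kkt}).

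The matrix $A - B_1$ has rank at most $3$, and $D \succeq I$. So on $\Omega_0$ the determinant is at most $N^C \sum_k J_k$.

For deterministic $(h,s)$, the variables $z$, $U$, $V$, $B$ are independent and standard Gaussian on their respective spaces, and (\ref{eq_kkt}) does not involve $B$. Given $z$, the conditions (\ref{eq_kkt}) prescribe $\rho_0 [U]$ and $\tau_0 [V]$. The maps $U \mapsto [U]$ and $V \mapsto [V]$ are linear bijections with Jacobians $\eps/\tau_0$ and $\eps/\rho_0$. Therefore, on $\Omega_0$, the law of $(h,s,z,k,B)$ is dominated by
\[
N^C \, \frac{ e^{ - ( \norm{U}^2 + \norm{V}^2 + z^2 ) / 2 } }{ (2\pi)^{(p-1+n)/2} \rho_0^{p-1} \tau_0^n } \, J_k \; dh \, ds \, dz \, \Gamma(dB).
\]
By the choice of $\alpha_1$ and $\alpha_2$,
\[
\norm{U}^2 + \norm{V}^2 + z^2 = \norm{\bar Y}^2 + \norm{\bar H}^2 - 2(k+1) \ge \norm{Y}^2 + \norm{H}^2 - 2(k+1) - 1.
\]
So the fraction above is at most $C e^{k+1} \rho^{1-p} \tau^{-n}$ times the standard Gaussian density at $(Y,H)$.

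\paragraph{The determinant.} Let $e_j$ denote the elementary symmetric polynomials, applied to $w$ or to the eigenvalues of $D$. In an eigenbasis of $D$, the Cauchy--Binet formula writes $J_k$ as a combination of squared $k \times k$ minors of a standard Gaussian matrix. The coefficients are non-negative and sum to $e_k(w) e_{p-k}(D)$. Each squared minor is distributed as a product of independent $\chi^2_1, \ldots, \chi^2_k$ variables, so its $L_2$-norm is $\sqrt{k!(k+2)!/2} \le (k+1)!$.

By Stirling's bound, $e^{k+1} (k+1)! \le e (k+1)^{k+2} \le e (k+1)^2 (\beta\gamma)^k$. Hence
\begin{align*}
e^{k+1} \norm{J_k}_{L_2(\Gamma)} &\le N^C \, \gamma^k e_k(w) \; \beta^k e_{p-k}(D) \\
&\le N^C \prod_{i=1}^n (1 + \gamma w_i) \, \det( D + \beta I ).
\end{align*}
Replacing $\beta I$ by $\mathrm{diag}(n, \beta, \ldots, \beta)$ costs another factor $N^C$. After this replacement, and after multiplication by $\rho^{1-p} \tau^{-n}$, the right-hand side is $N^C$ times the Jacobian of the map (\ref{eq_cov}).

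Now fix $k$ and $(\rho, \tau, \beta, \gamma)$. Integrate over $B$ by the Cauchy--Schwarz inequality, integrate over $\abs{z} \le N$, and change variables by (\ref{eq_cov}). The contribution to the probability in (d) is at most
\[
N^C \int_{\abs{Y_0} \le C N^2} \int \Gamma\set{ B : (\zeta, Y, H, B) \in \mathcal{E} }^{1/2} \, \Gamma(dY, dH) \, dY_0.
\]
By Jensen's inequality this is at most $N^C \sqrt q$. Summing over $k$ and $(\rho, \tau, \beta, \gamma)$ proves (d).

\section{Proof of Theorem \ref{thm_iso}}

Put $\kappa := \sqrt{\log n}$, and take $n$ large. We write $\lesssim$ for an inequality up to a constant. An event is \emph{likely} if its probability is $1 - O(n^{-K-1})$. We use standard Gaussian concentration, symmetrization and contraction inequalities, for which see \cite{Boucheron2013}.

\subsection{Smoothing}

Use the coordinates of Section \ref{sec_framework}. Let $\ell_i(t) := b( \ip{a_i}{\ttrue} + t ) - y_i t + \text{const}$, normalized so that $\inf \ell_i = 0$. It depends only on $(\eta_i, y_i)$. The value $\ell_i(0)$ is the Cram\'er transform of the conditional law of $y_i$, evaluated at $y_i$. Chernoff's bound gives $\Prob( \ell_i(0) > t ) \le 2e^{-t}$, so the normalization is almost surely possible. By (\ref{eq_assume}),
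\begin{equation}
\ell_i''(t) \le e^{K \abs{t - t'}} \ell_i''(t'), \qquad \abs{ \ell_i''(t) - \ell_i''(t') } \le K \abs{ \ell_i'(t) - \ell_i'(t') }. \label{eq_sc}
\end{equation}
The functions $b$, $b'$ and $b''$ grow at most exponentially. The conditional moment generating function of $y_i$ is bounded by a constant at $\pm(1 + \abs{b'} + b'')^{-1}$, with $b'$ and $b''$ evaluated at $\ip{a_i}{\ttrue}$. Hence each moment of $y_i$ is bounded.

Let $F(h') := \sum_i \ell_i(\ip{a_i}{h'})$. Let $G(h') := n \psi(\ttrue + h') + \text{const}$ on $\mathcal{B}$, and $G := +\infty$ elsewhere. By hypothesis $G$ is proper, and we normalize it by $\min G = G(h^\circ) = 0$. Put $F_* := \min(F + G)$.

The Moreau envelopes of $G$ are coercive and increase to $G$. By mollifying one of them and subtracting a small constant, we obtain a deterministic smooth convex $G_1$ with $-1 \le G_1 \le G$, for which it is likely that
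\begin{equation}
\min( F + G_1 ) \ge F_* - 1/n. \label{eq_smooth}
\end{equation}
We apply Lemma \ref{lem_comp}, conditionally on $(\eta, y)$, with $\tilde G := G_1 + \norm{\cdot}^2/2$ and $N := n^{K+4}$.

Let $\Lambda_i := \abs{\ell_i'(0)} + \ell_i''(0)/K$, so that $\ell_i'' \le K( \Lambda_i + \abs{\ell_i'} )$. If $\abs{\ell_i'(t)} \ge \Lambda_i$, then $\abs{\ell_i'}$ stays above $\abs{\ell_i'(t)}/2$ for a distance $1/(4K)$ downhill from $t$. Therefore
\begin{equation}
\abs{\ell_i'} \le \Lambda_i + 8K \ell_i. \label{eq_grad}
\end{equation}
It is likely that $\sum_i \Lambda_i \le n^2$, that $F_* \le F(h^\circ) \le n^2$, and that the Gaussian variables obey the bounds in $\Omega_0$. By (\ref{eq_grad}) and Gr\"onwall's inequality, $L$ is then within $1/n$ of $F + \tilde G$ at every point of $N\mathcal{B}$ where either $F$ or the sum in (\ref{eq_L}) is at most $N$. From $L(h) \le L(h^\circ) \lesssim n^2$ and (\ref{eq_grad}) we get $\norm{h}, \norm{r}, \norm{w} \lesssim n^2$. So $\Omega_0$ is likely, and so are the inequalities
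\begin{equation}
L(h) \ge F_* + \frac{\norm{h}^2}{2} - \frac2n, \qquad L(h') \le (F + G)(h') + \frac{\norm{h'}^2}{2} + \frac1n, \label{eq_sandwich}
\end{equation}
the second for all $h'$ with $(F+G)(h') \le F_* + n$.

Since $h$ minimizes $L$, we have $L(h+v) - L(h) = D_F(v) + D_G(v)$, where
\begin{align*}
D_F(v) &:= \sum_i \big[ \ell_i( s_i + \ip{a_i}{v} ) - \ell_i(s_i) - r_i \ip{a_i}{v} \big] \ge 0, \\
D_G(v) &:= \tilde G(h+v) - \tilde G(h) - \ip{u}{v} \ge 0.
\end{align*}

\subsection{Typical Samples}

Let $\Pi(t) := [-t,t] \times [0,t]^2$. For an arbitrary $\pi = (\mu, \tau, \gamma)$ with $\gamma \ge 0$, define $s(\pi)$ by
\[
s_i(\pi) + \gamma \, \ell_i'( s_i(\pi) ) = \mu \eta_i + \tau H_i,
\]
and let $r_i(\pi)$ and $w_i(\pi)$ be the values of $\ell_i'$ and $\ell_i''$ at $s_i(\pi)$.

Suppose for the moment that $H$ is standard Gaussian and independent of $(\eta, y)$. Define
\[
m_1(\pi) := \big( \E r_1(\pi)^2 \big)^{1/2}, \quad m_2(\pi) := \E \eta_1 r_1(\pi), \quad m_3(\pi) := \E \frac{w_1(\pi)}{1 + \gamma w_1(\pi)}.
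\]
Gaussian integration by parts gives $\E H_1 r_1(\pi) = \tau m_3(\pi)$.

The number $r_i(\pi)$ lies between $0$ and $\ell_i'(\mu\eta_i + \tau H_i)$. By this and (\ref{eq_sc}), the quantities $1$, $\abs{\eta_i}$, $\abs{H_i}$, $\abs{r_i(\pi)}$ and $w_i(\pi)$ are bounded on $\Pi(1)$ by
\[
E_i := C (1 + \abs{y_i}) e^{C( \abs{\eta_i} + \abs{H_i} )},
\]
each moment of which is bounded. Since $\nabla_\pi s_i = (\eta_i, H_i, -r_i)/(1 + \gamma w_i)$, the $\pi$-gradients of $r_i$ and $w_i$ are $O(E_i^2)$. Also $m_1(0)^2 = m_3(0) = \E b''(\ip{a_1}{\ttrue}) \asymp 1$. So for a small constant $\delta_2$, the functions $m_j$ are $O(1)$-Lipschitz on $\Pi(\delta_2)$, and $m_1 \asymp m_3 \asymp 1$ there.

Let $\mathcal{I} := \{ i : E_i \le E_* \}$ for a large constant $E_*$, and write $\norm{t}_{\mathcal{I}} := \sum_{i \in \mathcal{I}} \abs{t_i}$. Call $(\eta, y, H)$ \emph{typical} if, for all $\pi \in \Pi(\delta_2)$ and $\nu \in \R^3$,
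\begin{gather}
\max_i E_i \le n^{1/20}, \qquad \sum_i E_i^3 \lesssim n, \qquad \abs{\mathcal{I}} \ge n/2, \label{eq_T1} \\
\begin{gathered}
\big\vert \norm{r(\pi)} - \sqrt n \, m_1(\pi) \big\vert \lesssim \kappa, \\
\abs{ \ip{\eta}{r(\pi)} - n m_2(\pi) } + \abs{ \ip{H}{r(\pi)} - n \tau m_3(\pi) } \lesssim \kappa \sqrt n,
\end{gathered} \label{eq_T2} \\
\norm{ \nu_1 \eta + \nu_2 H + \nu_3 r(\pi) }_{\mathcal{I}} \gtrsim n \norm{\nu}. \label{eq_T3}
\end{gather}

With suitable constants, these fail with probability below any prescribed power of $1/n$. Indeed, (\ref{eq_T1}) and (\ref{eq_T2}) follow from Markov's inequality, Bernstein's inequality for the variables truncated at $E_i \le n^{1/20}$, and a net of $\Pi(\delta_2)$ of polynomial size. For (\ref{eq_T3}), the second moment matrix of $(\eta_i, H_i, \ell_i'(0))$ is $\mathrm{diag}(1, 1, m_3(0))$. For large $E_*$, the Gram matrix of these vectors over $\mathcal{I}$ therefore has smallest eigenvalue $\gtrsim n$, except with exponentially small probability. Their entries are bounded on $\mathcal{I}$, which gives (\ref{eq_T3}) at $\pi = 0$. It extends to $\Pi(\delta_2)$ once $\delta_2$ is small in terms of $E_*$. We also require $3 \delta_2 E_* \le 1$.

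Now return to the vector $H$ of Lemma \ref{lem_comp}. By part (d), and Jensen's inequality in $(\eta,y)$, it is likely that $(\eta, y, H)$ is typical. We record two consequences.

First, for $i \in \mathcal{I}$ and $\pi \in \Pi(\delta_2)$ we have $\abs{s_i(\pi)} \le 1$, and $\ell_i'' \gtrsim 1$ on $[-2,2]$. So the Bregman divergence of $\ell_i$ at base point $s_i(\pi)$ and increment $t_i$ is $\gtrsim \min\{ t_i^2, \abs{t_i} \}$. If the sum of these divergences is at most $Q$, then
\begin{equation}
\norm{t}_{\mathcal{I}} \lesssim \sqrt{nQ} + Q. \label{eq_huber}
\end{equation}

Second, from now on let $\pi = (\mu, \tau, \gamma)$ be the triple given by Lemma \ref{lem_comp}, so that $s = s(\pi)$. If $\pi \in \Pi(\delta_2)$, then part (b) and (\ref{eq_T2}) give
\begin{equation}
\abs{ \rho - \sqrt n \, m_1(\pi) } \lesssim \kappa, \qquad \abs{ u_0 + n m_2(\pi) } + \tau \abs{ \beta - n m_3(\pi) } \lesssim \kappa \sqrt n. \label{eq_state}
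\end{equation}

\subsection{Curvature at the Estimator}

For $\Psi : \R^{p-1} \to \R$, let $R_t \Psi(Y) := \int \Psi( e^{-t} Y + \sigma_t z ) \, \Gamma(dz)$, where $\sigma_t^2 := (1 - e^{-2t})/2$.

\begin{lem} \label{lem_ou}
Let $\Psi$ be convex and $\rho$-Lipschitz, with a $(1/\alpha)$-Lipschitz gradient. Then, for $t > 0$,
\[
\int \exp\big( \alpha ( R_t \Psi - \Psi ) / t \big) \, d\Gamma \le \exp( \alpha^2 \rho^2 / 2 ).
\]
\end{lem}

\begin{proof}
For $t' > 0$, the function $\Phi := R_{t'} \Psi$ is smooth and satisfies the same hypotheses. The map $Y \mapsto Y + \alpha \nabla \Phi(Y)$ is a diffeomorphism, so
\[
\int \det( I + \alpha \nabla^2 \Phi ) \exp\big( - \alpha \ip{Y}{\nabla\Phi} - \alpha^2 \norm{\nabla\Phi}^2/2 \big) \, d\Gamma = 1.
\]
Since $\log(1+x) \ge x/2$ on $[0,1]$, we get $\int e^{\alpha \mathcal{L} \Phi} d\Gamma \le e^{\alpha^2\rho^2/2}$, where $\mathcal{L}\Phi := \frac12 \operatorname{Tr} \nabla^2 \Phi - \ip{Y}{\nabla\Phi}$. The operator $\mathcal{L}$ generates $R_t$, so $R_t \Psi - \Psi = \int_0^t \mathcal{L} R_{t'} \Psi \, dt'$. Jensen's inequality finishes the proof.
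\end{proof}

\begin{lem} \label{lem_growth}
There are constants $\delta_1 \in (0, \delta_2/4]$ and $c_1 \in (0,1]$ such that, for each fixed $M \ge 1$, the following is likely. If $\pi \in \Pi(2\delta_1)$, then every $v$ with $L(h+v) - L(h) < c_1 M^2 \kappa^2$ satisfies
\[
\sqrt n \norm{v} \le M\kappa, \qquad \abs{\ip{Y}{v_\perp}} \le M \kappa, \qquad \norm{Av} \lesssim M \kappa.
\]
\end{lem}

\begin{proof}
The implied constants below do not depend on $\delta_1$ or $M$. Let $\varrho := M\kappa/\sqrt n$, $\norm{v}_Y^2 := \norm{v}^2 + \ip{Y}{v_\perp}^2/n$, and
\[
\mathcal{T} := \set{ v : \norm{v}_Y \le \varrho, \ D_G(v) \le n \varrho^2 }, \qquad \mathcal{T}_\perp := \set{ v_\perp : v \in \mathcal{T} }.
\]
These sets are functions of $(\zeta, Y)$.

\emph{Step 1: the width of $\mathcal{T}_\perp$.} Let $\bar\beta$ be the point of the interval $n \, m_3(\Pi(\delta_2))$ nearest to $\beta$. For $h' = (\mu', x')$, put
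\[
O_Y(h') := Y_0 \mu' + \rho \ip{Y}{x'} - \frac{n \mu'^2 + \bar\beta \norm{x'}^2}{2} - \tilde G(h'), \qquad \Psi(Y) := \max_{h' \in \mathcal{B}} O_Y(h').
\]
The function $\Psi$ is determined by $\zeta$. It is convex and $\rho$-Lipschitz, and its gradient is $(\rho^2/\bar\beta)$-Lipschitz. By (\ref{eq_state}), only values of $\zeta$ with $\rho \asymp \sqrt n$ matter, and for these $\rho^2 / \bar\beta \lesssim 1$. Apply Lemma \ref{lem_ou} with $\alpha = \delta_1$ and $t := \varrho^2/\delta_1$. It gives
\begin{equation}
R_t \Psi(Y) - \Psi(Y) \lesssim \delta_1 n t = n \varrho^2 \label{eq_ou}
\end{equation}
outside a set of $\Gamma$-measure $e^{-\delta_1^2 n}$. By Lemma \ref{lem_comp}(d), we may assume (\ref{eq_ou}).

We have $\nabla O_Y(h) = (0, (\beta - \bar\beta) x)$, which has norm $O(\kappa \sqrt n)$ by (\ref{eq_state}). Strong concavity gives $\Psi(Y) - O_Y(h) \lesssim \kappa^2$. Hence $\Psi(Y) - O_Y(h+v) \lesssim n \varrho^2$ for $v \in \mathcal{T}$. For such $v$ we also have $h + v \in \mathcal{B}$ and $\ip{Y}{x + v_\perp} \le \gamma\rho + 1 + M\kappa \lesssim \delta_1 \sqrt n$. Using the points $h + v$ as candidates in the maximum that defines $\Psi$, we obtain
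\[
R_t \Psi(Y) - \Psi(Y) \ge \rho \, \sigma_t \, \omega(\mathcal{T}_\perp) - C \delta_1 n t - C n \varrho^2.
\]
Since $\sigma_t \asymp \sqrt t$, comparison with (\ref{eq_ou}) yields
\begin{equation}
\omega(\mathcal{T}_\perp) \lesssim \sqrt{\delta_1 n} \, \varrho. \label{eq_local}
\end{equation}

\emph{Step 2: the matrix $B$.} Fix $(\zeta, Y, H)$ satisfying the preceding estimates, and let $B$ be standard Gaussian. The estimates of this step fail with exponentially small probability, so Lemma \ref{lem_comp}(d) transfers them to the actual $B$.

Let $\Xi := [\eta, H, \sqrt n \, r/\rho]$ and $\nu(v) := ( v_0, \ip{\hat x}{\bar v}, -\ip{Y}{v_\perp}/\sqrt n )$. Then $\norm{\nu(v)}^2 + \norm{P_{\hat x} \bar v}^2 = \norm{v}_Y^2$. Put $X(v) := \Xi \nu(v) + [B P_{\hat x} \bar v]$. By (\ref{eq_local}), Chevet's inequality and Gaussian concentration, uniformly over $v \in \mathcal{T}$,
\[
\abs{ \ip{B^T \hat r}{P_{\hat x} \bar v} } \lesssim \sqrt{\delta_1 n} \, \varrho, \qquad \norm{B P_{\hat x} \bar v} \lesssim \sqrt n \, \varrho.
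\]
By Lemma \ref{lem_comp}(c), it follows that $\norm{Av - X(v)} \lesssim \sqrt{\delta_1 n} \, \varrho$ and $\norm{Av} \lesssim \sqrt n \varrho$.

The quantity $\sup_{v \in \mathcal{T}} ( \E \norm{X(v)}_{\mathcal{I}} - \norm{X(v)}_{\mathcal{I}} )$ is a $\sqrt n \varrho$-Lipschitz function of $B$. By symmetrization and contraction, its mean is $\lesssim \sqrt n ( \varrho + \omega(\mathcal{T}_\perp) )$. So it is $\lesssim \sqrt{\delta_1} \, n \varrho$, except with exponentially small probability. On the other hand, by (\ref{eq_T1}) and (\ref{eq_T3}),
\[
\E \norm{X(v)}_{\mathcal{I}} \gtrsim \norm{\Xi \nu(v)}_{\mathcal{I}} + \abs{\mathcal{I}} \, \norm{P_{\hat x} \bar v} \gtrsim n \norm{v}_Y.
\]
Fix $\delta_1$ small enough. Then $\norm{Av}_{\mathcal{I}} \gtrsim n \varrho$ for every $v \in \mathcal{T}$ with $\norm{v}_Y = \varrho$, and (\ref{eq_huber}) gives $D_F(v) \gtrsim n \varrho^2$.

Thus $D_F + D_G \ge c_1 n \varrho^2$ on the whole sphere $\norm{v}_Y = \varrho$, and by convexity also outside it. Every $v$ in the statement therefore belongs to $\mathcal{T}$.
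\end{proof}

\subsection{Stability of the Decoupled Equations}

The following notion involves $Y$, but not $\eta$, $y$ or $H$.

\begin{defn}
A point $h' = (\mu', x')$ is \emph{$M$-balanced at $Y$, with parameter $\gamma'$}, if $\pi' := (\mu', \norm{x'}, \gamma') \in \Pi(\delta_1)$ and there are $u' \in \R^p$ and $\rho' \in \R$ such that
\begin{gather*}
\tilde G(\cdot) \ge \tilde G(h') + \ip{u'}{\cdot - h'} - 1, \\
\abs{ \rho' - \sqrt n \, m_1(\pi') } \le M\kappa, \qquad \abs{ \ip{Y}{x'} - \gamma'\rho' } \le M \kappa, \\
\big\Vert u' - \big( -n m_2(\pi'), \ \rho' Y - n m_3(\pi') x' \big) \big\Vert \le M \kappa \sqrt n.
\end{gather*}
\end{defn}

The next lemma makes no assumption on the size of $\pi$.

\begin{lem} \label{lem_stab}
Suppose that $\Omega_0$ holds, that $(\eta, y, H)$ is typical, and that $h'$ is $O(1)$-balanced at $Y$ with parameter $\gamma'$. Then
\[
\sqrt n \norm{h' - h} + \sqrt n \abs{\gamma' - \gamma} + \abs{\ip{Y}{x' - x}} \lesssim \kappa, \qquad D_G(h' - h) \lesssim \kappa^2.
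\]
\end{lem}

\begin{proof}
Put $\tau' := \norm{x'}$, $\beta' := n m_3(\pi')$, $s' := s(\pi')$, $r' := r(\pi')$ and $w' := w(\pi')$. We write $\Delta$ for an unprimed quantity minus its primed version. Define the non-negative numbers
\begin{gather*}
Q := \ip{\Delta s}{\Delta r}, \quad X_1 := \beta'( \tau\tau' - \ip{x}{x'} ), \quad X_2 := \gamma( \rho \norm{r'} - \ip{r}{r'} ), \\
\Theta := \kappa + \sqrt n \norm{\Delta h} + \abs{\Delta\rho} + \abs{\Delta(\gamma\rho)}.
\end{gather*}

\emph{Step 1: an upper bound.} We have $D_G(h' - h) \le \ip{\Delta u}{\Delta h} + 1$. By Lemma \ref{lem_comp}(a), (b) and (\ref{eq_T2}),
\begin{gather*}
\Delta u = \big( -\ip{\eta}{\Delta r}, \ \Delta\rho \, Y - \Delta(\beta x) \big) + O(\kappa\sqrt n), \quad \Delta s = \Delta\mu \, \eta + \Delta\tau \, H - \Delta(\gamma r), \\
\ip{Y}{\Delta x} = \Delta(\gamma\rho) + O(\kappa), \qquad \ip{H}{\Delta r} = \Delta(\beta\tau) + O(\kappa\sqrt n).
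\end{gather*}
In $\ip{\Delta u}{\Delta h} + Q$ the terms containing $\eta$ cancel. Up to $O(\kappa\Theta)$, what remains is
\[
\Delta\rho \, \Delta(\gamma\rho) + \Delta\tau \, \Delta(\beta\tau) - \ip{\Delta(\beta x)}{\Delta x} - \ip{\Delta(\gamma r)}{\Delta r}.
\]
Let $\iota := \norm{r'} - \rho' = O(\kappa)$. The terms containing $\beta$, $\beta'$, $\gamma$ and $\gamma'$ are, respectively,
\begin{align*}
\beta( \tau^2 - \norm{x}^2 ) - \beta( \tau\tau' - \ip{x}{x'} ) &\le 1, \\
-\beta'( \tau\tau' - \ip{x}{x'} ) &= -X_1, \\
\gamma( \rho^2 - \norm{r}^2 ) - \gamma( \rho\rho' - \ip{r}{r'} ) &\le 1 - X_2 + \iota \gamma \rho, \\
\gamma'( \rho'^2 - \norm{r'}^2 - \rho\rho' + \ip{r}{r'} ) &\le \iota \gamma' ( \Delta\rho - \rho' - \iota ).
\end{align*}
The terms with $\iota$ add up to $\iota( \Delta(\gamma\rho) + \gamma' \Delta\rho - \gamma'\iota ) = O(\kappa\Theta)$. Hence
\begin{equation}
D_G(h' - h) + Q + X_1 + X_2 \lesssim \kappa \Theta. \label{eq_upper}
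\end{equation}

\emph{Step 2: bounding $\Theta$.} Since $\beta' \asymp n$,
\begin{equation}
n \norm{\Delta x}^2 \lesssim n (\Delta\tau)^2 + X_1 + 1. \label{eq_low1}
\end{equation}

Next, $\norm{r} \le \rho$ implies $\norm{ r/\rho - r'/\norm{r'} }^2 \le 2 X_2 / (\gamma\rho\norm{r'})$. Therefore $\Delta s$ is within $( 2\gamma\rho X_2 / \norm{r'} )^{1/2}$ of
\[
\Delta\mu \, \eta + \Delta\tau \, H + ( \gamma' - \gamma\rho/\norm{r'} ) \, r'.
\]
Here $\norm{r'} \asymp \sqrt n$ and $\gamma\rho \lesssim \sqrt n + \Theta$. Applying (\ref{eq_T3}) and (\ref{eq_huber}) at $\pi'$, we get
\begin{equation}
\sqrt n \big( \abs{\Delta\mu} + \abs{\Delta\tau} \big) + \abs{\Delta(\gamma\rho)} \lesssim \kappa + \sqrt Q + \frac{Q}{\sqrt n} + \sqrt{ X_2 \Big( 1 + \frac{\Theta}{\sqrt n} \Big) }. \label{eq_low2}
\end{equation}

It remains to bound $\Delta\rho$. By (\ref{eq_sc}), $\abs{\Delta r_i} \le w_i' ( e^{K \abs{\Delta s_i}} - 1 )/K$. So $Q_i := \Delta s_i \Delta r_i$ satisfies
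\[
Q_i \ge \frac{\abs{\Delta r_i}}{K} \log\Big( 1 + \frac{K \abs{\Delta r_i}}{w_i'} \Big) \ge \frac{ (\Delta r_i)^2 }{ w_i' + K \abs{\Delta r_i} }.
\]
Write $\Delta r = v^{(1)} + v^{(2)}$, where $v^{(1)}$ keeps the entries of size at most $n^{1/10}$. The first inequality and (\ref{eq_T1}) give $\norm{v^{(2)}} \lesssim Q/\log n$. The second gives $\norm{v^{(1)}}^2 \lesssim n^{1/10} Q$. It also gives $\abs{\Delta r_i} \le \sqrt{w_i' Q_i} + K Q_i$, so that $\abs{\ip{v^{(1)}}{r'}} \lesssim \sqrt{nQ} + n^{1/20} Q$. Consequently
\begin{equation}
\abs{\Delta\rho} \lesssim \kappa + \frac{ 2\abs{\ip{v^{(1)}}{r'}} + \norm{v^{(1)}}^2 }{ \norm{r'} } + \norm{v^{(2)}} \lesssim \kappa + \sqrt Q + \frac{Q}{\log n}. \label{eq_low3}
\end{equation}

Substituting (\ref{eq_upper}) into (\ref{eq_low1})--(\ref{eq_low3}) yields
\[
\Theta \lesssim \kappa + \sqrt{\kappa\Theta} + \Big( \frac{\kappa}{\log n} + \frac{\sqrt\kappa}{n^{1/4}} \Big) \Theta.
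\]
The last coefficient tends to $0$, so $\Theta \lesssim \kappa$. The claims follow from this, (\ref{eq_upper}) and $\rho' \asymp \sqrt n$.
\end{proof}

\subsection{Completion of the Proof}

We work on the likely events above.

\paragraph{Step 1: an accurate minimizer is balanced.} Suppose that $\ttrue + h^*$ is a $\delta$-accurate minimizer of $f_n + \psi$. Then $h^*$ minimizes $F + G$. By (\ref{eq_smooth}) and (\ref{eq_sandwich}),
\[
G(h^*) \le G_1(h^*) + 1, \qquad \norm{h}^2 \le \delta^2 + 6/n, \qquad L(h^*) - L(h) \le 1.
\]

We claim that $\gamma \lesssim \delta$. Let $s^* := A h^* + \eps\xi'$, so that $\norm{s^*} \lesssim \delta \sqrt n$. If $i \in \mathcal{I}$ and $\abs{s_i^*} \le 1$, the $i$-th term of $D_F(h^* - h)$ is $\gtrsim \min\{ (s_i - s_i^*)^2, 1 \}$. Since $D_F(h^* - h) \le 1$ and $\norm{\mu\eta + \tau H} \lesssim \delta\sqrt n$, the second equation in (\ref{eq_decoupled}) gives
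\[
\sum_{i \in \mathcal{I}} \min\{ \gamma^2 r_i^2, 1 \} \lesssim \delta^2 n.
\]
The function $\gamma \mapsto \gamma \abs{r_i(\mu,\tau,\gamma)}$ is non-decreasing, as its derivative is $\abs{r_i}/(1 + \gamma w_i)$. By (\ref{eq_T3}) at $(\mu, \tau, \min\{\gamma, \delta_2\})$, the left-hand side is therefore $\gtrsim n \min\{\gamma, \delta_2\}^2$. For $\delta_0$ small enough, we conclude that $\gamma \le C_3 \delta$ for a constant $C_3$, and that $\pi \in \Pi(\delta_1)$.

Lemma \ref{lem_growth} with $M = 1$ now gives $\sqrt n \norm{h^* - h} \le \kappa$ and $\abs{\ip{Y}{x^* - x}} \le \kappa$. We also have $D_G(h^* - h) \le 1$. By (\ref{eq_state}) and the Lipschitz continuity of the $m_j$, the point $h^*$ is $M_0$-balanced at $Y$ for a constant $M_0$, with $(u', \rho', \gamma') = (u, \rho, \gamma)$.

\paragraph{Step 2: isoperimetry.} Let $\mathcal{Y}$ be the set of vectors at which some $h'$ with
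\[
\ttrue + h' \in \mathcal{S}, \qquad \norm{h'} \le \delta, \qquad G(h') \le G_1(h') + 1
\]
is $M_0$-balanced with parameter at most $C_3\delta$. This set is deterministic. By Step 1 and the hypothesis, $\Omega_0$ holds and $Y$ lies in its closure $\overline{\mathcal{Y}}$ with probability at least $n^{-K}/2$. So Lemma \ref{lem_comp}(d) gives $\Gamma(\overline{\mathcal{Y}}) \ge n^{-C}$.

Gaussian isoperimetry implies $\Gamma\{ \mathrm{dist}(\cdot, \mathcal{Y}) > t \} \le e^{-t^2/4} / \Gamma(\overline{\mathcal{Y}})$. A second application of Lemma \ref{lem_comp}(d) shows that $\mathrm{dist}(Y, \mathcal{Y}) \lesssim \kappa$ is likely.

Using a countable dense subset of $\mathcal{Y}$, choose a point of $\mathcal{Y}$ within $O(\kappa)$ of $Y$, and a corresponding $h'$, as Borel functions of $Y$. Since $\rho' \lesssim \sqrt n$ and $\norm{x'} \le 1$, the point $h'$ is $O(1)$-balanced at $Y$ itself. Lemma \ref{lem_stab} applies to $v := h' - h$. In particular, $\pi \in \Pi(2\delta_1)$ and $\norm{\pi} \lesssim \delta$.

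\paragraph{Step 3: $h'$ is a near-minimizer.} The vector $v$ is a function of $(\zeta, Y)$. If $B$ is standard Gaussian, then $X := [P_{\hat r} B P_{\hat x} \bar v]$ is a centered Gaussian vector with covariance at most $\norm{v}^2 I$. By (\ref{eq_T1}), Gaussian concentration and Lemma \ref{lem_comp}(d), it is likely that
\[
\max_i \abs{X_i} \le n^{1/10} \norm{v}, \qquad \sum_i w_i X_i^2 \lesssim n \norm{v}^2.
\]
By Lemma \ref{lem_comp}(c) and Lemma \ref{lem_stab}, $\abs{\ip{a_i}{v}} \lesssim \kappa E_i/\sqrt n + \abs{X_i} = o(1)$. So (\ref{eq_sc}) and (\ref{eq_T1}) give
\[
D_F(v) \lesssim \sum_i w_i \ip{a_i}{v}^2 \lesssim \kappa^2.
\]
Together with $D_G(v) \lesssim \kappa^2$, this yields $L(h') \le L(h) + O(\kappa^2)$. By (\ref{eq_sandwich}), $L(h) \le F_* + 1$. Since $G(h') \le G_1(h') + 1$, we obtain $(F + G)(h') \le F_* + C_1 \kappa^2$ for a constant $C_1$.

\paragraph{Step 4: conclusion.} By (\ref{eq_sandwich}), every $h''$ with $(F+G)(h'') \le F_* + C_1\kappa^2$ has $L(h'') - L(h) \le C_1 \kappa^2 + 1$. Lemma \ref{lem_growth}, with a large constant $M$, gives
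\[
\sqrt n \norm{h'' - h} + \norm{A(h'' - h)} \lesssim \kappa.
\]
Also $\norm{h} \lesssim \delta$, and $\norm{Ah} \le \norm{\mu\eta + \tau H - \gamma r} + 1 \lesssim \delta\sqrt n$. In particular, this sublevel set of $F + G$ lies in the interior of $\mathcal{B}$ when $\delta_0$ is small. By convexity, removing the restriction to $\mathcal{B}$ changes neither the minimum nor the sublevel set. The sublevel set therefore equals $\mathcal{N} - \ttrue$, and all three claims follow. We have used a bounded number of likely events, so the total failure probability is at most $n^{-K}$ for large $n$.

\section{Proof of Theorem \ref{thm_corr} and Corollary \ref{cor_conc}}

\subsection{Proof of Theorem \ref{thm_corr}}

We use Theorem \ref{thm_iso} with $\psi = \lambda g$ and the sets $\mathcal{S}^- := \mathcal{G}$ and $\mathcal{S}^+ := \set{ \theta : \lambda g(\theta) \ge \lambda c }$. Suppose that its hypothesis holds for both sets. Then, with probability at least $1 - 2n^{-K}$, the convex set $\mathcal{N}$ meets both. By continuity of $g$, it contains a point $\theta' \in \mathcal{G}$ with $\lambda g(\theta') = \lambda c$. Every $\theta \in \mathcal{G}$ with $f_n(\theta) \le f_n(\theta')$ then satisfies
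\[
f_n(\theta) + \lambda g(\theta) \le f_n(\theta') + \lambda g(\theta'),
\]
and so belongs to the bounded set $\mathcal{N}$. Hence (\ref{eq_con}) has solutions, and they lie in $\mathcal{N}$ together with those of (\ref{eq_pen}). This gives the bound.

In case (ii), the hypothesis holds for each set with probability at least $1/4$. It remains to verify it in case (i). Put $\delta := \delta_0/C_2$ and $\mathcal{T} := \mathcal{F} \cap \mathcal{B}$.

\paragraph{Step 1: localization.} Let $\bar f_n := f_n - f_n(\ttrue)$ and $\bar f := \E \bar f_n$. The function $\bar f$ is minimized at $\ttrue$, and is strongly convex on $\ttrue + \mathcal{B}$ with a constant modulus.

Replace $\ell_i$ by its tangent lines outside $[-R,R]$. This lowers $\bar f_n$. By the Cauchy--Schwarz inequality, it changes $\bar f$ on $\ttrue + \mathcal{B}$ by at most a quantity $\epsilon_R$ that tends to $0$ as $R \to \infty$. The new losses have Lipschitz constants that are functions of $(\eta_i, y_i)$, with second moments bounded in terms of $R$. Symmetrization, contraction and conditioning on $(\eta,y)$ give
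\[
\E \sup_{\theta \in \ttrue + \mathcal{T}} \big( \bar f(\theta) - \bar f_n(\theta) \big) \le \epsilon_R + C_R \, \frac{1 + \omega(\mathcal{T})}{\sqrt n}.
\]
Let $\theta^\circ$ minimize $\bar f + \lambda g$ over $\ttrue + \mathcal{T}$. Then $\E \abs{ \bar f_n(\theta^\circ) - \bar f(\theta^\circ) } \lesssim n^{-1/2}$. By Chevet's inequality, the supremum of $\norm{Av}$ over $\mathcal{T} \cap (\delta/4) \mathcal{B}$ has mean at most $\delta\sqrt n/4 + \omega(\mathcal{T})$, and it is $1$-Lipschitz in $A$.

Choose $R$ large, then $\delta_*$ small and $n_*$ large. There is then an event $\mathcal{U}$ of probability at least $0.9$ on which:
\begin{itemize}
\item every minimizer of $f_n$ over $\ttrue + \mathcal{T}$ is within $\delta/16$ of $\ttrue$;
\item every minimizer of $f_n + \lambda g$ over $\ttrue + \mathcal{T}$ is within $\delta/16$ of $\theta^\circ$;
\item every point of $\mathcal{G}$ within $\delta/4$ of $\ttrue$ is $\delta$-accurate.
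\end{itemize}
By convexity, the minimizers in the first item are exactly the solutions of (\ref{eq_con}).

\paragraph{Step 2: the two sides of the median.} On $\mathcal{U}$, the multiplier satisfies $f_n + \hat\lambda (g - c) \ge f_n(\that_c)$ everywhere, and $\hat\lambda( g(\that_c) - c ) = 0$.

If $\hat\lambda \ge \lambda$, it follows that $\that_c \in \mathcal{S}^+$ and that $\that_c$ minimizes $f_n + \lambda g$ over $\mathcal{G}$. The event $\mathcal{U} \cap \{ \hat\lambda \ge \lambda \}$ is non-empty, so the deterministic point $\theta^\circ$ is within $\delta/8$ of $\ttrue$. Hence, throughout $\mathcal{U}$, the function $f_n + \lambda g$ has a $\delta$-accurate minimizer over $\mathcal{G}$.

If $\hat\lambda \le \lambda$, every $\theta \notin \mathcal{G}$ satisfies
\[
f_n(\theta) + \lambda g(\theta) \ge f_n(\that_c) + \lambda c \ge f_n(\that_c) + \lambda g(\that_c).
\]
So a minimizer over $\mathcal{G}$ is a global minimizer. This verifies the hypothesis for $\mathcal{S}^-$, with probability at least $0.4$.

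By Theorem \ref{thm_iso}, with probability at least $1 - n^{-K}$ global minimizers exist and are all $\delta_0$-accurate. Intersect this event with $\mathcal{U} \cap \{ \hat\lambda \ge \lambda \}$. Then either $\that_c$ is a global minimizer, or the global minimizers lie outside $\mathcal{G}$. In both cases $\mathcal{S}^+$ contains a $\delta_0$-accurate minimizer. This verifies the hypothesis for $\mathcal{S}^+$.

\subsection{Proof of Corollary \ref{cor_conc}}

The preceding proof, with part 3 of Theorem \ref{thm_iso} in case (i), shows the following. With probability at least $0.7$, $\that_\lambda$ is a $\delta_0$-accurate minimizer and lies within $t := C_2\sqrt{\log n/n}$ of $\that$. Let $m$ be a median of $\varphi(\that)$. Theorem \ref{thm_iso} then applies, with $\psi = \lambda g$, to each of the sets $\{ \varphi \le m + t \}$ and $\{ \varphi \ge m - t \}$. So $\mathcal{N}$ meets both sets, contains $\that$, and has diameter at most $t$, which proves the bound. The proof of Theorem \ref{thm_iso} bounds the failure probability of each application by $O(n^{-K-1})$, so the total is at most $2n^{-K}$ for large $n$.

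\section{Proof of Proposition \ref{prop_fixed}}

Put $t_i := \sqrt n \, \theta_i$ and $m := \lfloor \delta\sqrt n/100 \rfloor$. Let $\phi$ be the piecewise linear function with $\phi(0) = 0$ and slopes $-4$, $1/4$ and $4$ on $(-\infty,0)$, $(0,\delta)$ and $(\delta,\infty)$, respectively. Define
\[
g(\theta) := \frac1n \sum_{i \le m} \abs{t_i} + \frac1n \sum_{i > m} \phi(t_i).
\]
Problem (\ref{eq_pen}) separates over the coordinates. For $i \le m$, its solution has $\abs{t_i} = T(\lambda)$, where $T(\lambda) := \log( (1-\lambda)/\lambda )$ for $0 < \lambda \le 1/2$, and $T(\lambda) := 0$ for $\lambda > 1/2$. For $i > m$ and $\lambda \in [1/4, 1/2]$, it has $t_i = \delta y_i$, because
\[
-\frac12 \in \lambda \Big[ -4, \frac14 \Big], \qquad \frac{1}{1 + e^\delta} \in \lambda \Big[ \frac14, 4 \Big].
\]
With $J := \sum_{i > m} y_i$, we thus have $n g(\that_\lambda) = \delta J/4 + m T(\lambda)$ for $\lambda \in [1/4, 1/2]$.

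Take $\lambda = 1/3$. Then $d(\that_\lambda, \ttrue)^2 = (\delta^2 J + m \log^2 2)/n$, which is at most $\delta^2$ with probability tending to $1$.

For $c = 0$ we have $\that_c = 0$. For $c > 0$ the constraint is active, since $f_n$ has no minimizer, and $\that_c$ solves (\ref{eq_pen}) at level $\hat\lambda > 0$. If $\hat\lambda \in [1/4, 1/2]$, then $J$ lies in a deterministic interval of length $(4m/\delta) \log 3 \le 0.05 \sqrt n$. Since $J$ is binomial with parameters $n - m$ and $1/2$, this has probability at most $0.1$ for large $n$. In all other cases, the first $m$ coordinates of $\sqrt n \, \that_c$ have modulus $0$ or at least $\log 3$, while those of $\sqrt n \, \that_\lambda$ have modulus $\log 2$. Hence, for large $n$,
\[
\norm{\that_c - \that_\lambda} \ge \log(3/2) \sqrt{m/n} \ge \sqrt\delta \, n^{-1/4} / 30.
\]

{\small
\begin{thebibliography}{99}

\bibitem{Asgari2025} K.~Asgari, A.~Montanari, and B.~Saeed, ``Local minima of the empirical risk in high dimension: General theorems and convex examples,'' preprint, 2025.

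\bibitem{Bach2010} F.~Bach, ``Self-concordant analysis for logistic regression,'' \emph{Electron. J. Stat.}, 2010.

\bibitem{Bellec2017} P.~C. Bellec and A.~B. Tsybakov, ``Bounds on the prediction error of penalized least squares estimators with convex penalty,'' in \emph{Modern Problems of Stochastic Analysis and Statistics}, 2017.

\bibitem{Bellec2021} P.~C. Bellec and C.-H. Zhang, ``Second-order Stein: SURE for SURE and other applications in high-dimensional inference,'' \emph{Ann. Stat.}, 2021.

\bibitem{Berk2018} A.~Berk, Y.~Plan, and \"O.~Y{\i}lmaz, ``Sensitivity of $\ell_1$ minimization to parameter choice,'' arXiv:1810.11968.

\bibitem{Boucheron2013} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.

\bibitem{Celentano2023} M.~Celentano, A.~Montanari, and Y.~Wei, ``The Lasso with general Gaussian designs with applications to hypothesis testing,'' \emph{Ann. Stat.}, 2023.

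\bibitem{Chandrasekaran2012} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky, ``The convex geometry of linear inverse problems,'' \emph{Found. Comput. Math.}, 2012.

\bibitem{Chatterjee2014} S.~Chatterjee, ``A new perspective on least squares under convex constraint,'' \emph{Ann. Stat.}, 2014.

\bibitem{Gordon1988} Y.~Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\R^n$,'' in \emph{Geometric Aspects of Functional Analysis}, 1988.

\bibitem{Han2023} Q.~Han, ``Noisy linear inverse problems under convex constraints: Exact risk asymptotics in high dimensions,'' \emph{Ann. Stat.}, 2023.

\bibitem{Kato2009} K.~Kato, ``On the degrees of freedom in shrinkage estimation,'' \emph{J. Multivariate Anal.}, 2009.

\bibitem{Kloft2010} M.~Kloft, U.~Brefeld, S.~Sonnenburg, and A.~Zien, ``Non-sparse regularization for multiple kernel learning,'' arXiv:1003.0079.

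\bibitem{Li2015} Y.-H. Li, Y.-P. Hsieh, N.~Zerbib, and V.~Cevher, ``A geometric view on constrained $M$-estimators,'' arXiv:1506.08163.

\bibitem{Louart2026} C.~Louart, ``A central limit theorem for regularized M-estimators,'' arXiv:2608.15034.

\bibitem{Maillard2020} A.~Maillard, G.~Ben~Arous, and G.~Biroli, ``Landscape complexity for the empirical risk of generalized linear models,'' in \emph{Math. Sci. Mach. Learn.}, 2020.

\bibitem{Miolane2021} L.~Miolane and A.~Montanari, ``The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning,'' \emph{Ann. Stat.}, 2021.

\bibitem{Oymak2013} S.~Oymak, C.~Thrampoulidis, and B.~Hassibi, ``The squared-error of generalized LASSO: A precise analysis,'' arXiv:1311.0830.

\bibitem{Salehi2019} F.~Salehi, E.~Abbasi, and B.~Hassibi, ``The impact of regularization on high-dimensional logistic regression,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2019.

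\bibitem{Stojnic2013} M.~Stojnic, ``A framework to characterize performance of LASSO algorithms,'' preprint, 2013.

\bibitem{Sur2019} P.~Sur and E.~J. Cand\`es, ``A modern maximum-likelihood theory for high-dimensional logistic regression,'' \emph{Proc. Natl. Acad. Sci.}, 2019.

\bibitem{Thrampoulidis2015} C.~Thrampoulidis, S.~Oymak, and B.~Hassibi, ``Regularized linear regression: A precise analysis of the estimation error,'' in \emph{Conf. Learning Theory}, 2015.

\bibitem{Geer2017} S.~van~de Geer and M.~J. Wainwright, ``On concentration for (regularized) empirical risk minimization,'' \emph{Sankhy\=a A}, 2017.

\end{thebibliography}
}

\end{document}
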